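# Sharp Worst-Case Gaps for Relaxations of the Weighted Clique Problem with Small Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the worst-case LP bound for the edge-weighted $b$-clique problem on $n$ nodes can be improved by adding classes of valid inequalities. The inequalities may be arbitrary, provided that they use only the node and edge variables and that the classes do not depend on the weights. We assume $b=n^{o(1)}$.

For nonnegative weights and $b\to\infty$, the best gap attainable with $2^{n^\gamma}$ inequalities is $(\varphi(\gamma)+o(1))b$. Here $\varphi$ equals $(1-\gamma)/2$ on $(0,\frac12]$, stays at $1/4$ on $[\frac12,\frac32]$, and equals $(2-\gamma)/2$ on $[\frac32,2)$. Padberg's cut inequalities already attain the constant $1/4$, and Sørensen's cut-tree and multistar inequalities do not lower it. For weights of both signs and $b\ge3$, the best gap is the trivial $(1-o(1))\binom b2$ for every $\gamma<2$, and it is $1+o(1)$ for every $\gamma>2$.

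*Keywords:* Edge-weighted clique problem; Densest subgraph; Integrality gap; Valid inequalities; Polyhedra.

## 1 Introduction

In the weighted clique problem we are given a complete graph with weights on its nodes and edges, and we seek a heaviest clique on at most $b$ nodes. Polyhedral algorithms for this problem fix some classes of valid inequalities in advance and draw their cutting planes from these classes. In this paper we determine, for small $b$, the best worst-case ratio between the LP bound and the optimum that a given number of inequalities can achieve. Node weights are zero except in a closing remark.

The stock of inequalities has grown steadily. Padberg [16] obtained the clique and cut inequalities, and Johnson et al. [11] the tree inequalities. Park et al. [17] applied both kinds to the $b$-clique polytope, and further classes are due to Macambira and de Souza [15] and Hunting et al. [9]. Sørensen [19] added the cut-tree inequalities and three classes of multistar inequalities, and arranged the classes in a cutting plane algorithm with three levels. He suggested missing classes of facets as one likely cause of the weak bounds on his hardest instances. His algorithm stores each inequality as a class label and a list of node indices, which limits it to $2^{O(n\log n)}$ inequalities. Our question is what can be gained within this limit and beyond it.

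The worst-case comparison of inequality classes follows Goemans [8]. With nonnegative weights our problem is the weighted densest subgraph problem. Random graphs give polynomial gaps for it in the Sherali–Adams hierarchy [2, 6] and in the sum-of-squares hierarchy [12]. Those results concern particular relaxations and do not determine leading constants. The size bounds of Braun et al. [4] and Braverman and Moitra [5] for approximating clique problems hold for all linear relaxations, even with additional variables. However, bounds of that kind cannot exceed the number of feasible cliques, and the cut inequalities alone are more numerous than that. Closest in method is the work of Kolliopoulos and Moysoglou [14] on facility location; see also Kaibel and Weltge [13]. They stay in the original variables and show that a valid inequality cuts off only a small part of a family of fractional points. We adopt this counting scheme.

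We obtain matching upper and lower bounds for $b=n^{o(1)}$. For nonnegative weights and $b\to\infty$, the best gap with $2^{n^\gamma}$ inequalities is $(\varphi(\gamma)+o(1))b$, where

$$
\varphi(\gamma)=\begin{cases}(1-\gamma)/2, & 0<\gamma\le 1/2,\\ 1/4, & 1/2\le\gamma\le 3/2,\\ (2-\gamma)/2, & 3/2\le\gamma<2.\end{cases}\tag{1}
$$

In this regime Sørensen's first two levels have gap $(\frac12+o(1))b$. His third level, if separated exactly, has gap $(\frac14+o(1))b$. No further classes can lower this constant unless they have more than $2^{n^{3/2}}$ members in total. For weights of both signs, $2^{n^{2-\epsilon}}$ inequalities give no asymptotic improvement over the first level, even when $b\ge3$ is constant.

Section 2 describes the relaxations, and section 3 shows what the cut inequalities achieve. Section 4 contains the main construction, a random fractional point that survives any prescribed system of inequalities of the relevant size. In section 5 we derive the worst-case results.

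We use the notation of [19]. The complete graph is $K_n=(V_n,E_n)$. The edges inside a node set $S$ form $E_n(S)$, those between disjoint sets $S$ and $T$ form $\delta(S,T)$, and those at node $v$ form $\delta(v)$. We write $x(S)$ and $y(F)$ for sums of coordinates, and identify a graph on $V_n$ with its edge set. The $b$-clique polytope $P_n(b)$ is the convex hull of the node-edge incidence vectors $(x,y)$ of cliques with at most $b$ nodes, including the empty clique. Throughout, $3\le b\le n$.

## 2 Relaxations of the b-clique polytope

A *relaxation of size $N$* is a polyhedron $Q\supseteq P_n(b)$ defined by at most $N$ linear inequalities in $(x,y)$. For edge weights $c$, let $\mathrm{opt}(c)$ be the maximum of $c^Ty$ over $P_n(b)$. For any set $Q\supseteq P_n(b)$ define

$$
g^\pm(Q)=\sup\left\{\frac{c^Ty}{\mathrm{opt}(c)}\ \middle|\ (x,y)\in Q,\ \mathrm{opt}(c)>0\right\}.
$$

Let $g^+(Q)$ be the same supremum restricted to $c\ge0$. We denote by $g^\pm_\gamma(n,b)$ and $g^+_\gamma(n,b)$ the infima of these gaps over all relaxations of size $2^{n^\gamma}$.

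The first level in [19] is the polytope $Q^1$ defined by

$$
\begin{array}{ll}
0\le y_{uv}\le x_u,\quad x_u+x_v-y_{uv}\le1 & \text{for all distinct }u,v,\\
y(\delta(v))\le(b-1)x_v & \text{for all }v,\\
bx_v+x(V_n\setminus\{v\})-y(\delta(v))\le b & \text{for all }v.
\end{array}\tag{2}
$$

Adding the last two inequalities gives $x(V_n)\le b$. Hence every point of $Q^1$ satisfies

$$
0\le x_v\le1,\qquad x(V_n)\le b,\qquad y(E_n)\le\binom b2.\tag{3}
$$

The second level $Q^2$ adds the $O(n^3)$ triangle cut and triangle clique inequalities. Let $Q^3$ be obtained by also adding all $\alpha$-, clique, cut-tree and multistar inequalities of [19].

We need only two facts about $Q^3$. First, it has size $2^{O(n\log n)}$. Indeed, each inequality is specified by $O(n)$ node indices and at most one integer coefficient, and a most violated choice of that coefficient has absolute value at most $n$ [19, sections 3.3.1 and 3.3.2]. Second, its inequalities include the cut inequalities

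$$
y(\delta(\{s\},T))-y(E_n(T))\le x_s\qquad(s\in V_n,\ T\subseteq V_n\setminus\{s\}).\tag{4}
$$

We write $Q^{\rm cut}$ for the relaxation defined by (2) and (4).

Call a graph *$(\rho,h)$-sparse* if every nonempty set $U$ of at most $h$ nodes spans fewer than $\rho|U|$ edges. The following result is Theorem 1.4 of Janzer, Sudakov and Tomon [10]. We use it only for the upper bounds in Theorem 3.

**Proposition 1** *Let $\rho>1$ and $\theta>1-1/\rho$. There are integers $h$ and $m_0$ such that every $(\rho,h)$-sparse graph on $m\ge m_0$ nodes has average degree less than $m^\theta$.* □

## 3 The strength of the cut inequalities

We first reduce the task of bounding the LP value to a locally sparse graph.

**Lemma 1** *Let $c\ge0$ with $\mathrm{opt}(c)=1$, let $\rho>0$, and let $1\le h<b$ be an integer. There is a $(\rho,h)$-sparse graph $F$, with $c_e\le2/(b-1)$ for all $e\in F$, such that every $(x,y)\in Q^1$ satisfies*

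$$
c^Ty\le12+\frac{b(b-1)}{2\rho(b-h)}+\sum_{e\in F}c_ey_e.\tag{5}
$$

**Proof.** (a) Call an edge heavy if its weight exceeds $\tau=1/(\rho(b-h))$. For as long as possible, select disjoint nonempty sets $U$ of at most $h$ nodes, each spanning at least $\rho|U|$ heavy edges. Their union never reaches $b-h$ nodes, because the first union to do so would have at most $b$ nodes and weight greater than 1.

Also select a maximal matching among the edges of weight greater than $2/(b-1)$. It has fewer than $\lfloor b/2\rfloor$ edges, since that many would weigh more than 1.

Let $Z$ consist of the nodes of the selected sets and of the matching, so that $|Z|\le2b$. Let $F$ consist of the heavy edges disjoint from $Z$. By maximality, $F$ is $(\rho,h)$-sparse and its weights are at most $2/(b-1)$.

(b) By (3), the edges that are not heavy contribute at most $\tau\binom b2$ to $c^Ty$. This is the middle term of (5).

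(c) It remains to bound the edges meeting $Z$. For $v\notin Z$ let $f_v=c(\delta(\{v\},Z))$. Let $Z'$ consist of $b$ nodes outside $Z$ with the largest $f_v$, or of all nodes outside $Z$ if there are fewer. From $y_{uv}\le x_v$ and (3), the edges meeting $Z$ contribute at most

$$
c(E_n(Z))+\sum_{v\notin Z}f_vx_v\le c(E_n(Z))+\sum_{v\in Z'}f_v\le c(E_n(Z\cup Z')).
$$

Averaging over subsets of $b$ nodes shows that a clique with at most $3b$ nodes weighs at most $\binom{3b}2/\binom b2\le12$. □

The cut inequalities control the last term of (5).

**Lemma 2** *Let $F$ be a graph in which any two nodes have at most $L\ge1$ common neighbors. Orient its edges, and let $N^+_s$ be the set of out-neighbors of $s$. If $(x,y)\in Q^1$ satisfies (4) for all $s$ and all $T\subseteq N^+_s$, then $y(F)\le\frac32b\sqrt{bL}$.*

**Proof.** Put each node of $N^+_s$ into $T$ independently with probability $\pi=(bL)^{-1/2}$. The expectation of (4) is

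$$
\pi\,y(\delta(\{s\},N_s^+))\le x_s+\pi^2y(E_n(N_s^+)).
$$

Each pair of nodes lies in at most $L$ of the sets $N_s^+$. Summing over $s$ and using (3), we get $\pi y(F)\le b+\pi^2L\binom b2\le 3b/2$. □

**Theorem 1** *For all $n\ge b\ge3$, with absolute implied constants,*

$$
g^\pm(Q^1)\le\binom b2,\qquad g^+(Q^1)\le\frac b2+O(b^{1/2}),\qquad g^+(Q^{\rm cut})\le\frac b4+O(b^{2/3}).
$$

**Proof.** The first bound follows from (3) and $c_e\le\mathrm{opt}(c)$. For the others we may therefore assume that $b$ is large, and we scale $c$ so that $\mathrm{opt}(c)=1$.

For $Q^1$, apply Lemma 1 with $L=\lceil b^{1/2}\rceil$, $h=L+1$ and $\rho=L/(L+1)$. All degrees in $F$ are less than $L$, so $y(F)\le Lx(V_n)/2\le Lb/2$. Then (5) gives $c^Ty\le b/2+O(b/L+L)$.

For $Q^{\rm cut}$, take $L=\lceil b^{1/3}\rceil$, $h=L+2$ and $\rho=2L/(L+2)$. Now $F$ contains no $K_{2,L}$, so Lemma 2 applies with any orientation. Then (5) gives $c^Ty\le b/4+O(b/L+L+\sqrt{bL})$. □

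## 4 Fractional points that are hard to cut off

We shall place almost all of the edge mass $\binom b2$ on a random graph. To show that a valid inequality is rarely violated, we average our points over the graphs that violate it. Unless these graphs are extremely rare, the average turns out to lie in $P_n(b)$, which is a contradiction.

### 4.1 A membership criterion

A *packing* $\mu$ assigns a nonnegative multiplier to each set of exactly $b$ nodes. Its *loads* $x_v^\mu$ and $y_e^\mu$ are the sums of the multipliers of the sets containing $v$ and $e$, respectively.

**Lemma 3** *Let $\epsilon>0$, and let $w\in\mathbb R^{E_n}$ satisfy $w(\delta(v))\le(1+\epsilon)b(b-1)/n$ for all $v$. Suppose that some packing $\mu$ has $y^\mu\le w$ and $x_v^\mu\ge(1-\epsilon)b/n$ for all $v$. Put $\kappa=1/(1+3b^2\epsilon)$. Then $P_n(b)$ contains the point with $y=\kappa w$ and $x_v=\kappa(1+2b\epsilon)b/n$ for all $v$.*

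**Proof.** Add each two-node set $e$ with multiplier $w_e-y_e^\mu$. The edge loads become $w$. Since $y^\mu(\delta(v))=(b-1)x_v^\mu$, the load on $v$ becomes

$$
w(\delta(v))-(b-2)x_v^\mu\le(1+(2b-3)\epsilon)\,b/n.
$$

Add single nodes to raise every node load to $(1+2b\epsilon)b/n$.

Let $m=x^\mu(V_n)/b\ge1-\epsilon$ be the sum of the original multipliers. The added multipliers sum to at most the added node load, which is $(1+2b\epsilon)b-bm$. So the sum of all multipliers is at most

$$
(1+2b\epsilon)b-(b-1)(1-\epsilon)\le1+3b^2\epsilon.
$$

Multiplying by $\kappa$ and giving the remainder to the empty clique, we obtain a convex combination. □

### 4.2 Random subgraphs of a host

A *host* is a $d$-regular graph $H$ on $V_n$ together with a nonempty family of its $b$-node cliques, called *blocks*, such that all edges of $H$ lie in the same number of blocks. For a uniformly random block $B$, distinct nodes $u,v$ and an edge $e\in H$ we have

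$$
\Pr(v\in B)=\frac bn,\qquad\Pr(e\subseteq B)=\frac{b(b-1)}{nd},\qquad\Pr(u\in B\mid v\in B)\le\frac bd.\tag{6}
$$

Let $G$ contain each edge of $H$ independently with probability $p$. Put $D=pd$ and $\lambda=b(b-1)/(nD)$. For a parameter $\eta>0$ define

$$
w_e^G=\lambda\,\mathbf 1[e\in G]+\eta/n^2\qquad(e\in E_n),
$$

and let $z^G=(x,y)$ be the point

$$
x_v=\frac{1+6b\eta}{1+9b^2\eta}\cdot\frac bn,\qquad y=\frac{w^G}{1+9b^2\eta}.\tag{7}
$$

Points with one value on the edges of a random graph and a smaller value elsewhere also occur in [2], where a specific system of constraints is checked. The next theorem holds for every system of the given size.

**Theorem 2** *Fix $\gamma>0$ and $0<\theta\le1$ such that*

*i) $\gamma<\theta$, or*

*ii) $\theta>1/2$ and $\gamma<1+\theta$.*

*There is a constant $\sigma>0$ with the following property. Let $b=n^{o(1)}$, let $H$ be a host of degree $d=n^{1-o(1)}$, and let $p=n^{\theta-1+o(1)}$ and $\eta=n^{-\sigma}$. Let $Q$ be any relaxation of size $2^{n^\gamma}$. Then, with probability $1-o(1)$, the point $z^G$ lies in $Q$ and has $y(G)\ge(1-o(1))\binom b2$.*

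**Proof.** Take $\sigma=(\theta-\gamma)/8$ in case i), and $\sigma=\min\{1+\theta-\gamma,\,2\theta-1\}/8$ in case ii). We have $D=n^{\theta+o(1)}$. We assume that $n$ is large, and repeatedly use that $\eta\,n^{o(1)}\to0$.

Call $G$ *typical* if all its degrees lie between $(1-\eta)D$ and $(1+\eta)D$. In case ii) we also require that any two nodes have at most

$$
\Delta=2p^2n=n^{o(1)}D^2/n
$$

common neighbors. By the Chernoff bounds, a degree condition fails with probability at most $2\exp(-\eta^2D/3)$, and a condition on common neighbors with probability at most $\exp(-p^2n/3)$. Hence $G$ is typical with probability $1-o(1)$. Every typical graph satisfies the asserted bound on $y(G)$.

We shall prove the following implication for every set $\mathcal A$ of typical graphs:

$$
\Pr(\mathcal A)\ge\exp(-n^\gamma)\quad\Longrightarrow\quad\mathbb E[z^G\mid\mathcal A]\in P_n(b).\tag{8}
$$

This suffices. If $\mathcal A$ consists of the typical graphs for which $z^G$ violates a given valid inequality, then the conditional mean violates it too, so $\Pr(\mathcal A)<\exp(-n^\gamma)$. A union bound gives $\Pr(z^G\notin Q)\le o(1)+2^{n^\gamma}\exp(-n^\gamma)=o(1)$.

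So fix $\mathcal A$ with $\Pr(\mathcal A)\ge\exp(-n^\gamma)$, and put $q_e=\Pr(e\in G\mid\mathcal A)$.

(a) *Few edges lose probability.* Let $J=\{e\in H\mid q_e<(1-\eta)p\}$ and $X=|G\cap J|$. By Jensen's inequality, the independence of the edges, and $1-\exp(-\eta)\ge\eta-\eta^2/2$,

$$
\begin{aligned}
\exp(-\eta(1-\eta)p|J|)&\le\mathbb E[\exp(-\eta X)\mid\mathcal A]\\
&\le\exp(n^\gamma)\,\mathbb E[\exp(-\eta X)]\\
&\le\exp\big(n^\gamma-(\eta-\eta^2/2)p|J|\big).
\end{aligned}
$$

It follows that $|J|\le2n^\gamma/(\eta^2p)$.

(b) *Few nodes are affected.* Call a block spoiled if it contains an edge of $J$, and let

$$
W=\{v\in V_n\mid\Pr(B\text{ is spoiled}\mid v\in B)>\eta\}.
$$

Every edge has an endnode different from $v$, so by (6) this conditional probability is at most $|J|b/d$. In case i) we have $|J|b/d\le2bn^\gamma/(\eta^2D)\le\eta$, and thus $W=\emptyset$. In case ii) we use that the average of the conditional probabilities over $v$ equals $\Pr(B\text{ is spoiled})\le|J|b^2/(nd)$. This gives

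$$
|W|\le\frac{2b^2n^\gamma}{\eta^3D}\le\eta^4n.\tag{9}
$$

(c) *Covering the nodes outside $W$.* Let $\mu_0$ give multiplier $(1-\eta)\Pr(B=C)$ to each unspoiled block $C$ that is disjoint from $W$. Only edges $e\in H\setminus J$ disjoint from $W$ receive a load, and for these

$$
y_e^{\mu_0}\le(1-\eta)p\lambda\le\lambda q_e.
$$

A random block through a node $v\notin W$ is spoiled with probability at most $\eta$, and meets $W$ with probability at most $|W|b/d\le\eta$. Hence $x_v^{\mu_0}\ge(1-3\eta)b/n$ for all $v\notin W$.

Steps (d)–(f) concern case ii) only. In them we fix $G\in\mathcal A$ and cover $W$ by a packing $\mu_G$ made from stars of $G$. In case i) we put $\mu_G=0$.

(d) *Assigning edges to the nodes of $W$.* Suppose that a nonempty set $U\subseteq W$ induces a subgraph of $G$ with minimum degree $m$. Counting paths with two edges gives $|U|\binom m2\le\binom{|U|}2\Delta$. By (9),

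$$
m\le1+\sqrt{|W|\Delta}\le1+\eta^2n^{o(1)}D\le\eta D.
$$

By repeatedly removing a node of minimum degree and placing it last among the remaining nodes, we can order $W$ so that each node has at most $\eta D$ neighbors among its predecessors. For $s\in W$ let $T_s$ be the set of all neighbors of $s$ in $G$, except its predecessors in $W$. Then $|T_s|\ge(1-2\eta)D$ and $|T_s|(|T_s|-1)\ge D^2/2$. Moreover, the edge sets $\delta(\{s\},T_s)$ are pairwise disjoint.

(e) *Few pairs are crowded.* Let $k(t,u)$ be the number of common neighbors of $t$ and $u$ in $G$ that lie in $W$. Call the pair crowded if $k(t,u)>k_0$, where $k_0=\eta^2D^2/n$. Because $8\sigma\le2\theta-1$, we have $k_0\ge\eta^{-2}$.

Fix $s\in W$. The node $s$ is a common neighbor of every pair in $T_s$. Any other node has at most $\Delta$ neighbors in $T_s$, and so is a common neighbor of at most $\Delta^2/2$ such pairs. The average of $k(t,u)$ over the pairs in $T_s$ is therefore at most

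$$
1+2|W|\Delta^2/D^2\le1+\eta^2n^{o(1)}k_0.
$$

By Markov's inequality, the fraction of crowded pairs in $T_s$ is at most $\eta^2n^{o(1)}\le\eta/b^2$.

(f) *Covering $W$.* For each $s\in W$ and each set $R\subseteq T_s$ of $b-1$ nodes without a crowded pair, add

$$
(1-2\eta)\,\frac bn\,\binom{|T_s|}{b-1}^{-1}
$$

to the multiplier of $\{s\}\cup R$. We call $s$ the center of this contribution, and denote the resulting packing by $\mu_G$. By (e), at most a fraction $\eta$ of the sets $R$ is excluded. So $x_s^{\mu_G}\ge(1-3\eta)b/n$ for all $s\in W$.

An edge receives load in two ways. An edge $st$ with $t\in T_s$ receives at most $(1-2\eta)b(b-1)/(n|T_s|)\le\lambda$ from center $s$, and by (d) this happens for at most one of its endnodes. An edge $tu$ can also lie inside $R$. It is then not crowded, so this happens for at most $k_0$ centers, and the resulting load is at most

$$
k_0\cdot\frac bn\cdot\frac{2b^2}{D^2}=\frac{2b^3\eta^2}{n^2}\le\frac\eta{n^2}.
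$$

Altogether,

$$
y_e^{\mu_G}\le\lambda\,\mathbf 1[e\in G\text{ and }e\text{ meets }W]+\eta/n^2\qquad(e\in E_n).\tag{10}
$$

(g) *Combining the packings.* Let $\mu=\mu_0+\mathbb E[\mu_G\mid\mathcal A]$ and $w=\mathbb E[w^G\mid\mathcal A]$. The set $W$ depends only on $\mathcal A$, and $\mu_0$ puts no load on edges meeting $W$. So (c) and (10) give $y_e^\mu\le\lambda q_e+\eta/n^2=w_e$ for all $e$. By (c) and (f), $x_v^\mu\ge(1-3\eta)b/n$ for all $v$. Since all graphs in $\mathcal A$ are typical,

$$
w(\delta(v))\le(1+\eta)\lambda D+\eta/n\le(1+3\eta)b(b-1)/n.
$$

Lemma 3 with $\epsilon=3\eta$ now yields (8). □

## 5 Worst-case results

### 5.1 Nonnegative weights

**Theorem 3** *Fix $0<\gamma<2$, and let $b\to\infty$ with $b=n^{o(1)}$. Then $g_\gamma^+(n,b)=(\varphi(\gamma)+o(1))\,b$, where $\varphi$ is given by (1).*

**Proof.** *Lower bound:* Put $\theta_0=1-2\varphi(\gamma)$, which equals $\gamma$, $1/2$ and $\gamma-1$ in the three ranges of (1). Every $\theta\in(\theta_0,1)$ satisfies one of the conditions of Theorem 2. Apply that theorem with $p=n^{\theta-1}$ to the host $K_n$, in which all sets of $b$ nodes are blocks. Let $c$ be the incidence vector of $G$.

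Fix $\epsilon>0$ and put $m=\lceil(1+\epsilon)b/(1-\theta)\rceil$. The probability that some $b$ nodes span at least $m$ edges of $G$ is at most $n^b(b^2p)^m=o(1)$. So for any relaxation $Q$ of size $2^{n^\gamma}$ there is a graph $G$ with

$$
z^G\in Q,\qquad c^Ty\ge(1-o(1))\binom b2,\qquad\mathrm{opt}(c)\le\frac{(1+\epsilon)b}{1-\theta}.
$$

Letting $\epsilon\to0$ and $\theta\to\theta_0$ gives $\liminf g_\gamma^+(n,b)/b\ge(1-\theta_0)/2=\varphi(\gamma)$.

*Upper bound:* We consider weights $c\ge0$ with $\mathrm{opt}(c)=1$.

(a) Suppose that $\gamma\le1/2$. Fix $0<\theta<\gamma$ and $1<\rho<1/(1-\theta)$. Define $Q$ by (2) and the cut inequalities (4) with $|T|\le n^\theta$. Its size is $2^{O(n^\theta\log n)}\le2^{n^\gamma}$.

Take $h$ from Proposition 1. Since $\rho<2$, we may increase $h$ so that $2(h-2)\ge\rho h$. The graph $F$ of Lemma 1 then contains no $K_{2,h-2}$. For large $n$, Proposition 1 shows that every subgraph of $F$ has a node of degree at most $n^\theta$. Removing such nodes one at a time gives an orientation with out-degrees at most $n^\theta$. So Lemma 2 applies to every point of $Q$ with $L=h$, and (5) yields $g^+(Q)\le b/(2\rho)+O(\sqrt b)$. Finally, $\rho$ can be taken arbitrarily close to $1/(1-\gamma)$.

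(b) For $1/2<\gamma\le3/2$ we use the relaxations constructed for $\gamma=1/2$.

(c) Suppose that $\gamma>3/2$. Fix $0<\theta<\gamma-1$ and $1<\rho<1/(1-\theta)$. Define $Q$ by (2) and all valid inequalities $a^Ty\le b^2$ in which $a\in\{0,\dots,b^2\}^{E_n}$ has at most $n^{1+\theta}$ nonzero entries. Its size is $2^{O(n^{1+\theta}\log n)}\le2^{n^\gamma}$.

With $h$ from Proposition 1, the graph $F$ of Lemma 1 has at most $n^{1+\theta}$ edges. Put $a_e=\lfloor b^2c_e\rfloor$ on $F$ and $a_e=0$ elsewhere. Then $a^Ty\le b^2$ is one of the inequalities of $Q$, so

$$
\sum_{e\in F}c_ey_e\le\frac{a^Ty+y(E_n)}{b^2}\le\frac32.
$$

By (5), $g^+(Q)\le b/(2\rho)+O(1)$. Here $\rho$ can be taken arbitrarily close to $1/(2-\gamma)$. □

The two halves of the proof explain the flat part of $\varphi$. Random graphs of degree well below $\sqrt n$ are handled by cut inequalities on subsets of neighborhoods. Once the degree is well above $\sqrt n$, the negligible term $\eta/n^2$ in $w^G$ pays for the pairs inside the neighborhoods. A useful system must then have about as many members as there are graphs of that degree.

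### 5.2 Weights of both signs

Here we need a host whose only triangles lie inside blocks. We use the standard clique version of the construction of Behrend [1] and Ruzsa and Szemerédi [18]. Random subgraphs of such graphs have been used for lower bounds on approximate homomorphisms by Fox and Zhao [7].

**Theorem 4** *Let $n\to\infty$ and $3\le b=n^{o(1)}$, where $b$ may be constant. For fixed $\gamma$,*

$$
g_\gamma^\pm(n,b)=\begin{cases}(1-o(1))\binom b2, & 0<\gamma<2,\\ 1+o(1), & \gamma>2.\end{cases}
$$

**Proof.** Let $\gamma<2$. Theorem 1 gives the upper bound, and (a)–(c) give the lower bound.

(a) *The host.* Put $r=\lfloor\sqrt{\log n/\log b}\rfloor$ and $\ell=\lfloor(n/b)^{1/r}/b\rfloor$. Then $r\to\infty$, $(2b)^r=n^{o(1)}$, $\ell=n^{o(1)}$ and $\ell^r=n^{1-o(1)}$. By the pigeonhole principle there is a set $S\subseteq\{0,\dots,\ell-1\}^r$ of vectors of equal Euclidean length with $|S|\ge\ell^{r-2}/r=n^{1-o(1)}$.

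The nodes of $H$ are the pairs $(i,a)$ with $1\le i\le b$ and $a\in\mathbb Z_{b\ell}^r$. Their number $n'=b(b\ell)^r$ satisfies $n^{1-o(1)}\le n'\le n$. The blocks are

$$
\{(i,a+is)\mid1\le i\le b\}\qquad(a\in\mathbb Z_{b\ell}^r,\ s\in S),
$$

and $H$ consists of their edges. An edge between layers $i<j$ has difference $(j-i)s$, whose entries lie in $[0,b\ell)$. It therefore determines $s$ and its block. Thus $H$ is a host of degree $d=(b-1)|S|$.

A triangle in layers $i<j<k$ gives $(j-i)s+(k-j)s'=(k-i)s''$ modulo $b\ell$, with $s,s',s''\in S$. Both sides have entries in $[0,b\ell)$, so equality holds over the integers. Strict convexity of the Euclidean ball forces $s=s'=s''$. Hence every triangle lies in a block, and every edge lies in exactly $b-2$ triangles.

(b) *The point.* Let $Q$ have size $2^{n^\gamma}$. Identify the nodes of $H$ with $n'$ nodes of $K_n$, and set all variables involving other nodes to zero. This gives a relaxation of $P_{n'}(b)$ of size $2^{(n')^{\gamma'}}$, for any fixed $\gamma'\in(\gamma,2)$ and large $n$. Apply Theorem 2 to it with $\theta=1$ and $p=1/(b^2\log n)$. With probability $1-o(1)$ the point $z^G$, extended by zeros, lies in $Q$ and has $y(G)\ge(1-o(1))\binom b2$.

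(c) *The weights.* Let $G'$ consist of the edges of $G$ that lie in no triangle of $G$. By (a),

$$
\lambda\,\mathbb E|G\setminus G'|\le\lambda\cdot\frac{n'd}2\cdot bp^3\le b^3p^2\le\frac1{\log^2n}.
$$

By Markov's inequality we may choose $G$ in (b) so that also $y(E_n\setminus G')\le1/\log n+\eta=o(1)$. Give weight 1 to the edges of $G'$ and weight $-b^2$ to all other edges. Since $G'$ has no triangle, every feasible clique with three or more nodes has negative weight. So $\mathrm{opt}(c)=1$, whereas

$$
c^Ty\ge y(G)-(b^2+1)\,y(E_n\setminus G')\ge(1-o(1))\binom b2.
$$

(d) Now let $\gamma>2$ and $m=b^2n$. Define $Q$ by (2) and all valid inequalities $a^Ty\le m$ with integer coefficients in $[-b^2m,m]$. Its size is $2^{O(n^2\log n)}$.

Given $c$ with $\mathrm{opt}(c)=1$, put $a_e=\lfloor m\max\{c_e,-b^2\}\rfloor$. A feasible clique containing an edge with $c_e<-b^2$ has negative $a$-weight, and any other feasible clique has $a$-weight at most $m$. So $a^Ty\le m$ holds on $Q$. Since $mc_e\le a_e+1$, we get $c^Ty\le1+\binom b2/m\le1+1/n$. □

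### 5.3 The known classes of inequalities

We now return to the levels of [19], and also allow two infinite classes. For $z=(x,y)$ let $M(z)$ be the symmetric matrix indexed by $\{0\}\cup V_n$ with $M_{00}=1$, $M_{0v}=M_{vv}=x_v$ and $M_{uv}=y_{uv}$. The inequalities of Boros and Hammer [3] can be written as

$$
a^TM(z)a\ge\tfrac14\qquad(a_0\in\tfrac12+\mathbb Z,\ a_v\in\mathbb Z\text{ for all }v).\tag{11}
$$

Let $Q^*$ consist of the points $z\in Q^3$ that satisfy all of (11) and for which $M(z)$ is positive semidefinite.

**Theorem 5** *Let $b\to\infty$ with $b=n^{o(1)}$. Up to factors $1+o(1)$, the gaps are those of table 1. The last column also holds for constant $b\ge3$ as $n\to\infty$.*

| Relaxation | Constraints | $g^+$ | $g^\pm$ |
|---|---|---|---|
| $Q^1$ | Level 1 | $b/2$ | $\binom b2$ |
| $Q^2$ | Levels 1 and 2 | $b/2$ | $\binom b2$ |
| $Q^{\rm cut}$ | Level 1 and (4) | $b/4$ | $\binom b2$ |
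| $Q^3$ | Levels 1, 2 and 3 | $b/4$ | $\binom b2$ |
| $Q^*$ | All levels, (11), and $M(z)\succeq0$ | $b/4$ | $\binom b2$ |

Table 1: Asymptotic worst-case gaps.

**Proof.** All upper bounds follow from Theorem 1. The relaxations $Q^1$ and $Q^2$ have polynomial size, so Theorems 3 and 4 apply with arbitrarily small $\gamma$. For $Q^{\rm cut}$ and $Q^3$ they apply with $\gamma=3/2$.

For $Q^*$, form a relaxation $Q$ by adding two finite families to $Q^3$: the inequalities (11) with $\|a\|_2\le n$, and the inequalities $a^TM(z)a\ge0$ for integer vectors with $\|a\|_\infty\le n^6$. Its size is $2^{O(n\log n)}$, so the claimed lower bounds hold for $Q$.

Let $z\in Q$. The entries of $M(z)$ lie in $[0,1]$, so its spectral norm is at most $n+1$. Rounding the entries of a unit vector toward zero to multiples of $n^{-6}$ shows that the least eigenvalue of $M(z)$ is at least $-2(n+1)^{3/2}n^{-6}$.

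Let $z^0\in P_n(b)$ be the point with $y=0$ and all $x_v=1/(2n)$. From $a_v^2\le2a_0^2+2(a_0+a_v)^2$ we get

$$
a^TM(z^0)a=\frac{a_0^2}2+\frac1{2n}\sum_{v\in V_n}(a_0+a_v)^2\ge\frac{\|a\|_2^2}{5n}.
$$

The point $z'=(1-1/\log n)z+z^0/\log n$ lies in $Q$, and for large $n$ it has $M(z')\succeq n^{-2}I$. It therefore also satisfies (11) when $\|a\|_2>n$, so $z'\in Q^*$. Its objective value is $1-1/\log n$ times that of $z$. □

The construction also gives instances with the sign pattern of the column generation problems in [19]. Under the assumptions of Theorem 3, take the host $K_n$ with $\theta=3/5$ and $\gamma=3/2$. Give weight 1 to the edges of $G$, weight 0 to the other edges, and weight $-3$ to every node. The probability that some $j\le b$ nodes span at least $3j$ edges is at most $\sum_{j\ge1}n^j(b^2n^{-2/5})^{3j}=o(1)$. So with probability $1-o(1)$ the optimum is zero, while any given relaxation of size $2^{n^{3/2}}$ has value at least $(1-o(1))\binom b2$.

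Our lower bounds concern the root relaxation in the variables $(x,y)$, with $b$ small compared to $n$. They do not cover branching, additional variables, or the case $b=\lfloor n/2\rfloor$, in which the computed bounds of [19] are almost always exact.
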